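# Sharp Parameter Ranges for Local Quadratic and Superlinear Convergence of the Huschens Method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies the local behavior of structured quasi-Newton methods for the nonlinear least squares problem

$$\underset{x\in R^n}{\text{minimize}}\ f(x)=\frac12\|r(x)\|^2, \tag{1.1}$$

where $r:R^n\to R^m$ $(m\ge n)$ is of class $C^2$. Let $x_*$ be a local minimizer and $J(x)$ the Jacobian matrix of $r$. The Hessian matrix splits as

$$\nabla^2f(x)=C(x)+G(x),\qquad C(x)=J(x)^TJ(x),\qquad G(x)=\sum_{i=1}^m r_i(x)\nabla^2r_i(x). \tag{1.2}$$

Structured methods evaluate $C$ exactly and approximate $G$ by secant updates, usually taken from the Broyden family with a parameter $\phi_k$. Engels and Martinez [7] proved local superlinear convergence for $0\le\phi_k\le1$. Yabe and Yamaki [16] allowed bounded parameters, as Stachurski [14] had done for the ordinary family. Huschens [8] approximated $G(x_k)$ by a product $\|r(x_k)\|A_k$, which gives quadratic convergence when $r(x_*)=0$ and retains superlinear convergence otherwise. Ogasawara and Yabe [11, 15] extended both of his results to all bounded sequences $\{\phi_k\}$. To our knowledge, theirs is the widest class for which the Huschens method has been analyzed.

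Among later results, the hybrid method of Zhou and Chen [18] uses the BFGS update, and the explicit rates of Rodomanov and Nesterov [12] and of Jin and Mokhtari [9] concern the convex class. Outside that class, Byrd, Liu and Nocedal [3] studied negative parameters in line search methods and found that superlinear convergence restricts them severely. The best known member with unbounded parameters is the symmetric rank-one (SR1) update. Conn, Gould and Toint [5] analyzed it for uniformly linearly independent steps. Khalfan, Byrd and Schnabel [10] obtained $(n+1)$-step superlinear convergence assuming bounded positive definite matrices, and Ye et al. [17] obtained explicit rates after adding a correction step.

Our aim is to find how far the parameter of the Huschens method can go. We measure it by the ratio

$$\lambda_k=\phi_k/\phi_k^{SR1},$$

where $\phi_k^{SR1}$ is the value that gives the SR1 update. Since $|\phi_k^{SR1}|\to\infty$ in the convergent runs of [11, 15], all bounded parameters collapse on this scale to the single point $\lambda=0$. We allow each iteration to use either a bounded parameter or, if the usual SR1 denominator test is passed, any parameter with $\lambda_k$ in a compact interval $\Lambda$. The tolerance of the test is fixed but arbitrary. Under the Lipschitz and positive definiteness assumptions of [11], we prove the following.

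1. For zero residual problems, convergence is locally Q-quadratic for $\Lambda=[0,2]$, from any symmetric $A_0$, in a neighborhood that depends on $\|A_0\|$ (Theorem 1). For every interval of positive length not contained in $[0,2]$, this fails for some tolerance and some $C^2$ problem in three variables (Theorem 2).
2. For nonzero residual problems, convergence is Q-superlinear for every $\Lambda\subset(-1,3)$, provided that the initial point and the initial Hessian approximation are accurate enough (Theorem 3). On a problem in two variables, this fails if $-1\in\Lambda$, and also if $\Lambda=[0,\bar\lambda]$ with $\bar\lambda>3$ (Theorem 4). Whether the value $3$ itself can be admitted is left open.

Theorems 1 and 3 contain the two theorems of [11]. They assume neither boundedness of the later matrices nor independence of the steps.

The proofs follow the bounded deterioration scheme of Broyden, Dennis and Moré [2], with the Frobenius norm replaced by the sum of small powers of the singular values. This sum is a continuous substitute for the rank, which the SR1 update is well known to reduce on quadratic functions. We estimate it by an integral formula of the type introduced by Coulson [6]. Log-determinant potentials were brought into quasi-Newton analysis by Byrd and Nocedal [4]. The passage from $[0,2]$ to $(-1,3)$ rests on an inequality linking two consecutive steps.

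Section 2 recalls the method and defines the parameter classes. Section 3 contains the assumptions and two lemmas. Sections 4 and 5 treat zero and nonzero residual problems, respectively.

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. For symmetric $X$ we write $|X|=(X^2)^{1/2}$.

## 2 Huschens method

We often drop the subscript $k$ and write $+$ for $k+1$. Put $\rho=\|r(x)\|$ and $e=\|x-x_*\|$. The method of [8] is as follows.

**Totally Structured Secant Method (TSSM):**

From $x\in R^n$ and a symmetric matrix $A$, compute

$$B=C(x)+\rho A,\qquad s=-B^{-1}\nabla f(x),\qquad x_+=x+s, \tag{2.1}$$

$$y^\sharp=\frac{(J(x_+)-J(x))^Tr(x_+)}{\rho},\qquad z=C(x_+)s+\rho_+y^\sharp,\qquad B^\sharp=C(x_+)+\rho_+A. \tag{2.2}$$

With $d=z-B^\sharp s$ and a parameter $\phi$, set

$$B_+=B^\sharp+\frac{dz^T+zd^T}{s^Tz}-\frac{s^Td}{(s^Tz)^2}zz^T+\frac{\phi-1}{s^TB^\sharp s}\Big(d-\frac{s^Td}{s^Tz}z\Big)\Big(d-\frac{s^Td}{s^Tz}z\Big)^T \tag{2.3}$$

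and $A_+=A+(B_+-B^\sharp)/\rho_+$.

Formula (2.3) is the Huschens-Broyden family (2.11)–(2.13) of [11], written in terms of $d$. The values $\phi=0$, $\phi=1$ and $\phi^{SR1}=s^Tz/s^Td$ give the structured BFGS, DFP and SR1 updates. We define

$$\lambda=\phi\,\frac{s^Td}{s^Tz}, \tag{2.4}$$

so that $B_+=(1-\lambda)B_+^{BFGS}+\lambda B_+^{SR1}$ when $s^Td\ne0$.

Let $\Lambda$ be a compact interval and $K\ge1$. We say that $\phi$ belongs to the class $S(\Lambda,K)$ if either $|\phi|\le K$, or $\lambda\in\Lambda$ and

$$\|s\|\|d\|\le K|s^Td|. \tag{2.5}$$

This is the SR1 denominator test of [5, 10]. The class $W(\Lambda,K)$ is defined in the same way, with (2.5) replaced by

$$|\phi|\,\|s\|\|d\|\le K|s^Tz|. \tag{2.6}$$

By (2.4), $S(\Lambda,K)\subset W(\Lambda,K')$ for $K'=K\max(1,\max_\Lambda|\lambda|)$. Membership in either class can be checked before the update is made, and the choice between the two alternatives may change at every iteration.

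## 3 Preliminaries

Let $D$ be an open convex set containing $x_*$. We make the same assumptions as [11].

**(A1)** The maps $r$, $J$ and $C$ are Lipschitz continuous on $D$ with a constant $\xi$, and $\|\nabla^2f(x)-\nabla^2f(x_*)\|\le\xi\|x-x_*\|$ on $D$.

**(A2)** The matrix $\nabla^2f(x_*)$ is positive definite.

As usual, we disregard finite termination and suppose that $\nabla f(x_k)\ne0$ for all $k$.

TSSM is invariant under the change of variables $x\mapsto Mx$, where $M=\nabla^2f(x_*)^{1/2}$. This change preserves $\phi$, $s^Td$ and $s^Tz$, and multiplies $\|s\|\|d\|$ by at most $\|M\|\|M^{-1}\|$. After enlarging $K$ and $\xi$, we may therefore assume in the lemmas and proofs that

$$\nabla^2f(x_*)=I.$$

We first study a model of the update. For a symmetric matrix $X$, a unit vector $u$ and a real number $\psi$, put

$$P=I-uu^T,\qquad w=PXu,\qquad X'=PXP+\psi ww^T, \tag{3.1}$$

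$$a=u^TXu,\qquad\theta=\|Xu\|,\qquad\mu=1+\psi a. \tag{3.2}$$

Since $PXP=X-(Xu)u^T-u(Xu)^T+auu^T$, the condition $|\psi|\theta\le L$ implies

$$|\mu|\le1+L,\qquad\|X'\|\le(1+L)\|X\|,\qquad\|X'-X\|\le(3+L)\theta. \tag{3.3}$$

For $0<p\le1/2$, define

$$\Psi(X)=\Gamma_p\,\mathrm{Trace}\,|X|^p,\qquad\Gamma_p=\frac{\pi}{2\sin(\pi p/2)}\ge2,\qquad b=u^T|X|^pu.$$

Jensen's inequality gives $0\le b\le\theta^p$. Rotfel'd's inequality [1, Theorem IV.2.14] states that $\mathrm{Trace}|X+Y|^p\le\mathrm{Trace}|X|^p+\mathrm{Trace}|Y|^p$ for $0<p\le1$. Thus, for symmetric $X$ and $Y$,

$$\Gamma_p\|X\|^p\le\Psi(X)\le n\Gamma_p\|X\|^p,\qquad\Psi(Y)\le\Psi(X)+n\Gamma_p\|Y-X\|^p. \tag{3.4}$$

**Lemma 1** *Let $\nu_j$ be the eigenvalues of $X$, and let $\omega_j$ be the squared coordinates of $u$ in a corresponding orthonormal eigenbasis. For nonreal $\zeta$,*

$$R(\zeta):=\frac{\det(\zeta I-X')}{\det(\zeta I-X)}=\sum_j\omega_j\frac{\zeta(\mu-\psi\nu_j)}{\zeta-\nu_j}. \tag{3.5}$$

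*If $|\psi|\theta\le L$, then*

$$\Psi(X')-\Psi(X)\le|\mu|(\theta^p-b)-\theta^p+(4+7L)p\,\theta^p. \tag{3.6}$$

**Proof.** Let $F$ be the restriction of $PXP$ to $u^\perp$, and put $\chi=w^T(\zeta I-F)^{-1}w$. Schur complements give

$$\det(\zeta I-X)=(\zeta-a-\chi)\det(\zeta I-F),\qquad\det(\zeta I-X')=\zeta(1-\psi\chi)\det(\zeta I-F),$$

and $g:=\sum_j\omega_j/(\zeta-\nu_j)=1/(\zeta-a-\chi)$. Hence $R=\zeta g(1-\psi\chi)=\zeta\{\mu g-\psi(\zeta g-1)\}$, which is (3.5).

If $\theta=0$, then $X'=X$ and (3.6) is trivial. Let $\theta>0$. Integration by parts shows that

$$\frac p2\int_0^\infty\log\Big(1+\frac{\nu^2}{t^2}\Big)t^{p-1}dt=|\nu|^p\int_0^\infty\frac{t^{p-1}}{1+t^2}dt=\Gamma_p|\nu|^p.$$

Therefore

$$\Psi(X')-\Psi(X)=p\int_0^\infty\log|R(it)|\,t^{p-1}dt\le p\int_0^\infty(|R(it)|-1)\,t^{p-1}dt. \tag{3.7}$$

We split the last integral at $\theta$, and use $\sum\omega_j\nu_j^2=\theta^2$ and $\sum\omega_j|\nu_j|\le\theta$.

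Put $m_j=\min(|\nu_j|,\theta)$. By (3.5),

$$|R(it)|\le|\mu|\sum_j\omega_j\min(1,t/m_j)+|\psi|t,$$

where the minimum is $1$ if $m_j=0$. Direct integration and the concavity of $t^p$ give, respectively,

$$p\int_0^\theta\min(1,t/m_j)\,t^{p-1}dt\le(1+p)\theta^p-m_j^p,\qquad m_j^p\ge|\nu_j|^p-p\theta^{p-1}|\nu_j|.$$

So the interval $(0,\theta)$ contributes at most $|\mu|(\theta^p-b+2p\theta^p)+pL\theta^p-\theta^p$ to (3.7).

Since $\sum\omega_j(\mu-\psi\nu_j)=1$, we also have

$$|R(it)-1|=\Big|\sum_j\omega_j\frac{\nu_j(\mu-\psi\nu_j)}{it-\nu_j}\Big|\le\frac{(|\mu|+L)\theta}{t}.$$

So $(\theta,\infty)$ contributes at most $2p(|\mu|+L)\theta^p$. Adding the two bounds and using $|\mu|\le1+L$ proves (3.6). ∎

We now connect TSSM with the model. If $r(x_*)=0$, set $E=E^\sharp=A$ and $\sigma=\rho_+$. Otherwise set $E=B-I$, $E^\sharp=B^\sharp-I$ and $\sigma=1$. In both cases let

$$u=\frac s{\|s\|},\qquad h=-\frac d{\sigma\|s\|},\qquad q=\frac{\|s\|z}{s^Tz},\qquad\psi=\frac{\sigma(\phi-1)\|s\|^2}{s^TB^\sharp s}. \tag{3.8}$$

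With $a=u^Th$, formulas (2.3) and (2.4) give the identities

$$E_+=E^\sharp-hq^T-qh^T+aqq^T+\psi(h-aq)(h-aq)^T, \tag{3.9}$$

$$\mu=1+\psi a=(1-\lambda)\frac{s^Tz}{s^TB^\sharp s}. \tag{3.10}$$

**Lemma 2** *Assume* (A1) *and* (A2). *Let $\tau>0$, $K\ge1$ and $L=2K+2$. There are positive constants $\varepsilon_1$, $\delta_1\le1/4$ and $c$ with the following property. If $0<e\le\varepsilon_1$, $\|E\|\le\tau$ and $\|B-I\|\le\delta_1$, then $s^Tz$ and $s^TB^\sharp s$ are positive, and*

$$e_+\le e/2,\qquad e_+\le c(\|B-I\|+e)e,\qquad\|\nabla f(x_+)+(B-I)s\|\le ce\|s\|, \tag{3.11}$$

$$\Big|\frac{s^Tz}{s^TB^\sharp s}-1\Big|\le c(\|B-I\|+e). \tag{3.12}$$

*If in addition $|\phi|\le K$ or* (2.6) *holds, then there is a symmetric $X$ with $Xu=h$ such that*

$$\|X-E\|\le ce,\qquad\|E_+-X'\|\le ce,\qquad|\psi|\theta\le L. \tag{3.13}$$

*When $|\phi|\le K$, we also have $|\psi|\le\sigma L$.*

**Proof.** The constants in $O(\cdot)$ depend only on the problem, $\tau$ and $K$. By (A1), $\nabla f(x)=x-x_*+O(e^2)$, so

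$$x_+-x_*=B^{-1}\{(B-I)(x-x_*)+O(e^2)\}.$$

As $\|B^{-1}\|\le4/3$, this gives the first two bounds in (3.11), and $\|s\|\le3e/2$. The third follows from

$$\nabla f(x_+)-\nabla f(x)=s+O(e\|s\|). \tag{3.14}$$

If $r(x_*)\ne0$, then $A=(B-C(x))/\rho$ and $\rho_+/\rho$ are bounded. If $r(x_*)=0$, then $C(x_*)=I$, and we obtain successively

$$\rho=e+O(e^2),\quad\|B-I\|=O(e),\quad e_+=O(e^2),\quad\rho_+/\rho=O(e),\quad\|y^\sharp\|=O(e\|s\|). \tag{3.15}$$

In both cases $B^\sharp-B=O(e)$. Furthermore,

$$z-\{\nabla f(x_+)-\nabla f(x)\}=C(x_+)s-J(x)^T(r(x_+)-r(x))+(\rho_+-\rho)y^\sharp=O(\|s\|^2).$$

Together with (3.14), this yields

$$z=s+O(e\|s\|),\qquad q=u+O(e),\qquad\|d\|/\|s\|=O(\|B-I\|+e).$$

For small $\varepsilon_1$ and $\delta_1$ we obtain (3.12), as well as $\|s\|\|d\|\le s^Tz\le2s^TB^\sharp s$ and $\|s\|^2\le2s^TB^\sharp s$. Hence

$$|\psi|\|h\|=\frac{|\phi-1|\,\|s\|\|d\|}{s^TB^\sharp s}\le L,$$

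and $|\psi|\le\sigma L$ if $|\phi|\le K$.

The vector $h$ equals $Au-y^\sharp/\|s\|$ in the zero residual case and $(B^\sharp s-z)/\|s\|$ otherwise. Thus $v=h-Eu$ is $O(e)$, and

$$X=E+vu^T+uv^T-(u^Tv)uu^T$$

satisfies $Xu=h$ and $X-E=O(e)$. Replacing $E^\sharp$ by $X$ and $q$ by $u$ turns the right-hand side of (3.9) into $X'$. The change is $O(e(1+\theta+|\psi|\theta^2))=O(e)$. ∎

## 4 Quadratic convergence for zero residual problems

We begin with a bounded deterioration property of $A$ with respect to $\Psi$.

**Lemma 3** *Assume* (A1), (A2) *and $r(x_*)=0$, and let $K\ge1$. There is $p\in(0,1/2]$, depending only on $K$, with the following property. For every $\tau>0$ there are $\varepsilon_2,c_2>0$ such that $0<e\le\varepsilon_2$, $\|A\|\le\tau$ and $\phi\in S([0,2],K)$ imply*

$$e_+\le\min(e/2,\,c_2e^2),\qquad\Psi(A_+)\le\Psi(A)+c_2e^p.$$

**Proof.** Since $\|B-I\|\le\xi(1+\tau)e$, Lemma 2 applies for small $e$, with $2K$ in place of $K$. It gives the bound on $e_+$. Let $L=4K+2$ and $p=1/\{(4+7L)K^4\}$.

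If $|\phi|\le K$, then $|\psi|\le\rho_+L$, so (3.13) gives $A_+=PAP+O(e)$. The singular values of $PAP$ do not exceed the corresponding ones of $A$, and (3.4) finishes this case.

Otherwise $|1-\lambda|\le1$, and (2.5) says that $\theta\le K|a|$. By the Cauchy-Schwarz and Jensen inequalities,

$$a^2\le(u^T|X|^pu)(u^T|X|^{2-p}u)\le b\,\theta^{2-p},$$

so $b\ge K^{-2}\theta^p$. By (3.10) and (3.12), $|\mu|\le1+K^{-2}$ for small $e$. Lemma 1 now gives

$$\Psi(X')-\Psi(X)\le\{(1+K^{-2})(1-K^{-2})-1+K^{-4}\}\theta^p=0.$$

The assertion follows from (3.4) and (3.13). ∎

**Theorem 1** *Assume* (A1), (A2) *and $r(x_*)=0$. For all $K\ge1$ and $\delta>0$ there are $\varepsilon,\bar c>0$ with the following property. If*

$$\|x_0-x_*\|<\varepsilon,\qquad A_0=A_0^T,\qquad\|A_0\|\le\delta,$$

*and $\phi_k\in S([0,2],K)$ for all $k$, then TSSM is well defined, $\{A_k\}$ is bounded, $x_k\to x_*$, and*

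$$\|x_{k+1}-x_*\|\le\bar c\,\|x_k-x_*\|^2\qquad(k\ge0).$$

**Proof.** Take $p$ from Lemma 3 and $\tau=(n\delta^p+1)^{1/p}$. Choose $\varepsilon\le\varepsilon_2$ with $c_2\varepsilon^p/(1-2^{-p})\le\Gamma_p$. Suppose that $\|A_i\|\le\tau$ and $e_i\le2^{-i}\varepsilon$ for $i\le k$, as is true for $k=0$. Lemma 3 and (3.4) give $e_{k+1}\le2^{-k-1}\varepsilon$ and

$$\Gamma_p\|A_{k+1}\|^p\le\Psi(A_0)+c_2\sum_{i=0}^ke_i^p\le\Gamma_p(n\delta^p+1)=\Gamma_p\tau^p.$$

By induction, Lemma 3 applies at every iteration. ∎

To show that $[0,2]$ cannot be enlarged, we first construct a sequence of model updates, and then a problem that realizes it.

**Lemma 4** *Let $\lambda_*\notin[0,2]$. There are $K\ge1$, symmetric $3\times3$ matrices $A_k$, unit vectors $u_k$ and numbers $\psi_k$ and $t_k>0$ such that $A_{k+1}$ is the update* (3.1) *of $(A_k,u_k,\psi_k)$, and*

(i) *for each $k$, either $\psi_k=0$, or $\psi_k=-\lambda_*/a_k$ and $0<\theta_k\le K|a_k|$;*

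(ii) *$A_ku_k-t_ku_{k+1}\to0$, $\ \limsup t_k=\infty$ and $\liminf\|A_k\|=0$.*

**Proof.** Put $\mu_*=1-\lambda_*$, so that $|\mu_*|>1$. Fix $\kappa_0\in(1/|\mu_*|,1)$ and $K=\max\{3,(1-\kappa_0)^{-1/2}\}$. The two updates allowed by (i) have $\mu=1$ and $\mu=\mu_*$. We call $\theta$ the *cost* of an update. The constants in $O(\cdot)$ depend only on $\lambda_*$ and $\kappa_0$.

Let $X=\mathrm{diag}(\ell,\nu,0)$ in some orthonormal basis, with $\ell>0$ and $\nu\ne0$, and let $\alpha$ be the third coordinate of $u$. Since $X'u=0$, the eigenvalues of $X'$ can be written as $\ell',\nu',0$. Letting $\zeta\to0$ in (3.5) gives

$$\ell'\nu'=\mu\alpha^2\ell\nu. \tag{4.1}$$

We use two operations.

*Resetting $\nu$.* Take $u=(0,\sqrt{1-\alpha^2},\alpha)^T$ with $0<\alpha<1$. The first basis vector remains an eigenvector with eigenvalue $\ell$, so $\nu'=\mu\alpha^2\nu$. The cost is at most $|\nu|$, and $\theta/|a|=(1-\alpha^2)^{-1/2}$. Thus we can multiply $\nu$ by $\mu_*\kappa_0$, whose modulus exceeds $1$, or by any number in $(0,1)$. Finitely many such updates change $\nu$ into any prescribed $\bar\nu\ne0$ of the same sign, or of either sign if $\mu_*<0$. Each costs $O(|\nu|+|\bar\nu|)$.

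*Increasing $\ell$.* Suppose that $\lambda_*\nu<0$ and that $|\nu|/\ell$ is small. Take $u=(\nu/\ell,1/\sqrt2,\alpha)^T$ with $\alpha>0$, and $\psi=-\lambda_*/a$. Here $\theta=\sqrt{3/2}\,|\nu|$ and $a=\nu(1/2+\nu/\ell)$, so $\theta\le3|a|$. Moreover,

$$X'_{11}=\ell-2\lambda_*\nu+O(\nu^2/\ell)\ge\ell+|\lambda_*\nu|.$$

The largest eigenvalue $\ell'$ is at least $X'_{11}$. By (3.3) and Weyl's inequality, $\nu'=O(|\nu|)$. By (4.1), $\nu'$ is nonzero and has the sign of $\mu_*\nu$.

We arrange the updates in stages $j=1,2,\dots$. Stage $j$ starts from a positive semidefinite matrix of rank two and norm $\ell\le1/j$. Choose $\bar\nu$ such that $\lambda_*\bar\nu<0$, $|\bar\nu|<1/(j+1)$, and $|\bar\nu|/\ell$ is small enough for the second operation. Alternately reset $\nu$ to $\bar\nu$ and increase $\ell$, until $\ell>j$. Then reset $\nu$ to $|\bar\nu|$. The required signs are attainable, because $\mu_*>0$ implies $\bar\nu>0$, and then $\nu$ stays positive. So far the stage has finitely many updates, each of cost $O(1/j)$.

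Two updates with $\psi=0$ end the stage. For the first, say number $k$, take $u_k$ with nonzero third coordinate and so close to the first basis vector that $\theta_k>j$ and $\|A_{k+1}\|<1/(j+1)$. Put $t_k=\theta_k$. For the second, take $u_{k+1}$ not orthogonal to the kernel of $A_{k+1}$ and such that $\|A_ku_k-t_ku_{k+1}\|\le1/j$. Its cost is less than $1/(j+1)$. By (4.1), $A_{k+1}$ and $A_{k+2}$ have rank two. They are positive semidefinite with norm less than $1/(j+1)$, so stage $j+1$ can start.

For every index $i\ne k$ in stage $j$, put $t_i=1/j$. Then $\|A_iu_i-t_iu_{i+1}\|=O(1/j)$ throughout the stage, and (ii) follows. ∎

**Theorem 2** *Let $\Lambda$ be a compact interval of positive length that is not contained in $[0,2]$. There are $K\ge1$, a $C^2$ zero residual problem with $m=n=3$ satisfying* (A1) *and* (A2), *and a run of TSSM with $\phi_k\in S(\Lambda,K)$, such that*

$$x_k\to x_*,\qquad\liminf_{k\to\infty}\|A_k\|=0,\qquad\limsup_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|^2}=\infty.$$

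*The tails of this run show that Q-quadratic convergence fails from starting pairs arbitrarily close to $(x_*,0)$.*

**Proof.** Apply Lemma 4 to an interior point $\lambda_*$ of $\Lambda$ outside $[0,2]$. By (3.3) and (ii), there is $N\ge2$ such that $\|A_k\|\le N^{k+1}$ and $t_k\le N^{k+1}$. Take a small $\rho_0>0$ and define $\rho_{k+1}=t_k\rho_k^2$. The numbers $\eta_k=N^{k+2}\rho_k$ satisfy

$$\eta_{k+1}\le\eta_k^2,\qquad\rho_k\|A_k\|\le\eta_k,\qquad\rho_{k+1}\le\eta_k\rho_k.$$

Set

$$B_k=I+\rho_kA_k,\qquad s_k=\frac{\rho_ku_k}{\|B_ku_k\|},\qquad g_k=-B_ks_k,\qquad x_k=-\sum_{i\ge k}s_i.$$

For small $\rho_0$ we have $\|g_k\|=\rho_k$, $\|x_k\|/\rho_k\to1$ and $0<\|x_{k+1}\|\le\|x_k\|/4$. Furthermore,

$$g_{k+1}-g_k-s_k=g_{k+1}+\rho_kA_ks_k=\rho_k^2\{A_ku_k-t_ku_{k+1}+O(N^{k+1}\eta_k)\}=o(\rho_k^2).$$

Summing over the indices from $k$ on gives $g_k-x_k=o(\|x_k\|^2)$.

Let $\varphi$ be a smooth function that equals $1$ near the origin and vanishes outside the ball of radius $1/2$. Define

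$$r(x)=x+\sum_k\varphi\Big(\frac{x-x_k}{\|x_k\|}\Big)(g_k-x_k).$$

The terms of the sum have disjoint supports, and the derivatives of order $i\le2$ of the $k$-th term are $o(\|x_k\|^{2-i})$. Hence $r$ is $C^2$ with bounded second derivatives, $r(0)=0$ and $J(0)=I$. By (1.2), (A1) and (A2) hold on the unit ball with $x_*=0$.

Since $r(x_k)=g_k$ and $J(x_k)=I$, the TSSM step from $(x_k,A_k)$ is $s_k$, and

$$y_k^\sharp=0,\qquad z_k=s_k,\qquad d_k=-\rho_{k+1}A_ks_k.$$

Determine $\phi_k$ from $\psi_k$ by (3.8). Then (3.9) is exactly the model update, so TSSM generates the pairs $(x_k,A_k)$. If $\psi_k=0$, then $\phi_k=1$. Otherwise (2.5) holds by (i), and (3.10) gives $1-\lambda_k=(1-\lambda_*)(1+\rho_{k+1}a_k)$. Thus $\lambda_k\in\Lambda$ for all such $k$ if $\rho_0$ is small. Finally, $\|x_{k+1}\|/\|x_k\|^2=(1+o(1))t_k$ is unbounded. ∎

## 5 Superlinear convergence for nonzero residual problems

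When $|\mu|>1$ and $b$ is small compared with $\theta^p$, an update can increase $\Psi$. For nonzero residual problems, however, the next step is nearly parallel to $Xu$. The following lemma shows that $b$ then cannot be small twice in succession. On average $b$ is at least about $\theta^p/2$, so (3.6) tolerates $|\mu|<2$.

**Lemma 5** *Let $0<\gamma<1$, $L>0$ and $\eta=\gamma^3/\{3(5+L)\}$. Suppose that $\theta>0$, $|\psi|\theta\le L$ and $|\mu|\ge\gamma$. If a symmetric matrix $Y$ and a unit vector $v$ satisfy*

$$\|Y-X'\|\le\eta\theta,\qquad\|v-Xu/\theta\|\le\eta,$$

*then*

$$u^T|X|^pu+v^T|Y|^pv\ge(1-\gamma)(\eta\theta)^p. \tag{5.1}$$

**Proof.** Let $\Pi_X$ and $\Pi_Y$ be the spectral projectors of $X$ and $Y$ for the interval $[-\eta\theta,\eta\theta]$. Put $\alpha=\|\Pi_Xu\|$ and $\beta=\|\Pi_Yv\|$. The left-hand side of (5.1) is at least $(2-\alpha^2-\beta^2)(\eta\theta)^p$, so it suffices to prove $\alpha^2+\beta^2\le1+\gamma$. This is clear if $\alpha\le\gamma$ or $\beta=0$.

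Otherwise let $y=\Pi_Yv/\beta$. Then $\|y\|=1$ and $\|X'y\|\le2\eta\theta$. From (3.1) and $w=Xu-au$ we get

$$XPy-X'y=(w^Ty)(u-\psi w)=(w^Ty)(\mu u-\psi Xu).$$

Apply $\Pi_X$, and use $\|\Pi_XX\|\le\eta\theta$ and $|w^Ty|\le\theta$. This gives $|w^Ty|\,|\mu|\,\alpha\le(3+L)\eta\theta$, and hence

$$|w^Ty|\le(3+L)\eta\theta/\gamma^2.$$

We also have

$$|a|\le|u^T\Pi_XXu|+|u^T(I-\Pi_X)Xu|\le\big(\eta+\sqrt{1-\alpha^2}\big)\theta.$$

Consequently,

$$\beta=y^Tv\le\eta+\frac{|a|+|w^Ty|}{\theta}\le\sqrt{1-\alpha^2}+\frac{(5+L)\eta}{\gamma^2}=\sqrt{1-\alpha^2}+\frac\gamma3.$$

Squaring yields $\alpha^2+\beta^2\le1+\gamma$. ∎

Now let $\Lambda\subset(-1,3)$ be a compact interval. Fix $\kappa\in(1,2)$ with $\kappa>\max_\Lambda|1-\lambda|$, and put $\gamma=(2-\kappa)/8$. Let $X_k$, $L$ and $c$ be given by Lemma 2 with $\tau=1$. We correct the potential by setting

$$V_k=\Psi(X_k)-\frac\kappa2b_k,\qquad b_k=u_k^T|X_k|^pu_k.$$

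Since $\Gamma_p\ge2$ and $0\le b_k\le\|X_k\|^p$,

$$\|X_k\|^p\le V_k\le n\Gamma_p\|X_k\|^p. \tag{5.2}$$

**Lemma 6** *Assume* (A1), (A2) *and $r(x_*)\ne0$. There are positive constants $\varepsilon_3\le\varepsilon_1$, $\delta_3\le\delta_1$ and $p_0\le1/2$, and for each $p\in(0,p_0]$ a constant $c_p$, with the following property. If $e_k\le\varepsilon_3$, and if $\|B_i-I\|\le\delta_3$ and $\phi_i\in W(\Lambda,K)$ for $i=k,k+1$, then*

$$V_{k+1}\le V_k-\gamma\theta_k^p+c_pe_k^p. \tag{5.3}$$

**Proof.** Take $\eta$ from Lemma 5. Choose $p_0$ with $(4+7L)p_0\le\gamma$ and $\eta^{p_0}\ge1-\gamma$. Choose $\varepsilon_3$ and $\delta_3\le\eta/8$ so small that $|\mu_k|\le\kappa$. This is possible by (3.10) and (3.12) when $\lambda_k\in\Lambda$, and by $|\mu_k-1|\le L\|X_k\|$ when $|\phi_k|\le K$.

We drop the index $k$. By (3.13), $\|X_+-X'\|\le2ce$. In view of (3.4), it suffices to show that

$$\Psi(X')-\Psi(X)\le\frac\kappa2(b_+-b)-\gamma\theta^p+O(e^p). \tag{5.4}$$

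Note that $\kappa/2=1-4\gamma$, and that Lemma 1 gives

$$\Psi(X')-\Psi(X)\le|\mu|(\theta^p-b)-(1-\gamma)\theta^p. \tag{5.5}$$

If $\theta\le16ce/\eta$, then $b\le\theta^p=O(e^p)$, and (5.4) follows from (5.5) and $b_+\ge0$.

If $|\mu|\le\gamma$, the right-hand side of (5.5) is at most $-(1-2\gamma)\theta^p\le-\kappa b/2-\gamma\theta^p$. Again (5.4) follows.

In the remaining case, $|\mu|>\gamma$ and $2ce<\eta\theta/8$. Since $B_+s_+=-\nabla f(x_+)$, (3.11) and (3.13) give

$$\Big\|\frac{B_+s_+}{\theta\|s\|}-\frac{Xu}\theta\Big\|\le\frac{2ce}\theta\le\frac\eta8.$$

We have $\|B_+^{-1}\|\le4/3$ and $\|B_+^{-1}-I\|\le\eta/6$. Thus $s_+/(\theta\|s\|)$ lies within $\eta/3$ of the unit vector $Xu/\theta$, and so $\|u_+-Xu/\theta\|\le\eta$. Lemma 5, with $Y=X_+$ and $v=u_+$, yields $b+b_+\ge(1-2\gamma)\theta^p$. By (5.5),

$$\begin{aligned}\Psi(X')-\Psi(X)&\le(\kappa-1+\gamma)\theta^p-\frac\kappa2(b+b_+)+\frac\kappa2(b_+-b)\\&\le(\kappa-3)\gamma\,\theta^p+\frac\kappa2(b_+-b).\end{aligned}$$

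As $\kappa<2$, this proves (5.4). ∎

**Theorem 3** *Assume* (A1), (A2) *and $r(x_*)\ne0$. For every compact interval $\Lambda\subset(-1,3)$ and every $K\ge1$ there are $\varepsilon,\delta>0$ with the following property. If $A_0$ is symmetric,*

$$\|x_0-x_*\|<\varepsilon,\qquad\|B_0-\nabla^2f(x_*)\|<\delta,$$

*and $\phi_k\in W(\Lambda,K)$ for all $k$, then TSSM is well defined, the matrices $B_k$ are positive definite and converge, and $x_k\to x_*$ Q-superlinearly. More precisely,*

$$\sum_{k=0}^\infty\Big(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\Big)^p<\infty\qquad\text{for every }p>0. \tag{5.6}$$

*The same statement holds with $S(\Lambda,K)$ in place of $W(\Lambda,K)$.*

**Proof.** First let $p=p_0$, $\varepsilon\le\varepsilon_3$ and $\delta\le\delta_3$. Suppose that $\|B_i-I\|\le\delta_3$ for $i\le k$. Then $e_i\le2^{-i}\varepsilon$ for $i\le k+1$, by (3.11). From (5.2) and (5.3),

$$\|X_k\|^p\le n\Gamma_p(\delta+c\varepsilon)^p+\frac{c_p\varepsilon^p}{1-2^{-p}}.$$

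By (3.3) and (3.13), $\|B_{k+1}-I\|\le(1+L)\|X_k\|+c\varepsilon$. This is at most $\delta_3$ if $\varepsilon$ and $\delta$ are small, independently of $k$. By induction, the hypotheses of Lemma 6 hold for all $k$. In particular, the method is well defined, every $B_k$ is positive definite, and $e_k\le2^{-k}\varepsilon$.

Those hypotheses do not involve $p$. We may therefore sum (5.3) for every $p\le p_0$, and conclude that $\sum\theta_k^p<\infty$ for every $p>0$. By (3.11) and (3.13),

$$e_{k+1}=O(\|\nabla f(x_{k+1})\|)=O((\theta_k+e_k)e_k),$$

which proves (5.6). By (3.3) and (3.13), $\|B_{k+1}-B_k\|\le(3+L)\theta_k+2ce_k$. These bounds are summable, so $\{B_k\}$ converges. The last assertion follows from $S(\Lambda,K)\subset W(\Lambda,3K)$. ∎

Our final result shows that neither end of the interval $(-1,3)$ can be moved outward, even for a linear problem.

**Theorem 4** *Let $r(x)=(x^T,1)^T$ for $x\in R^2$, so that $x_*=0$ and $\nabla^2f=I$. In each of the following cases there are starting pairs $(x_0,B_0)$ arbitrarily close to $(0,I)$ and runs of TSSM that satisfy* (2.5) *with $K=2$ at every iteration, for which $\liminf\|x_{k+1}\|/\|x_k\|>0$:*

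(a) *$\lambda_k=-1$ for all $k$;*

(b) *the $\lambda_k$ are suitably chosen in $[0,\bar\lambda]$, where $\bar\lambda>3$ is given.*

**Proof.** For this problem $C=I$, $y^\sharp=0$ and $z=s$. Let $B=I+\beta vv^T$, where $\|v\|=1$ and $\beta\ne0$ is small. Put $N=\|x\|^2$, and define $T$ by $(v^Tu)^2=T/(1+T)$. Every triple $(\beta,T,N)$ with $T,N>0$ comes from some starting pair.

We have $x=-Bs$ and $x_+=-\beta(v^Ts)v$. Hence $B^\sharp=I+\beta^\sharp vv^T$, and

$$N_+=\frac{\beta^2T}{1+(1+\beta)^2T}N,\qquad\beta^\sharp=\beta\sqrt{\frac{1+N_+}{1+N}}. \tag{5.7}$$

By (3.9), $B_+=I+\mu\beta^\sharp(Pv)(Pv)^T$, which we write as $I+\beta_+v_+v_+^T$ with $v_+=Pv/\|Pv\|$. The squared components of $x_+$ along $v_+$ and $u$ are in the ratio $1:T$. Using (3.10) and $s_+=-B_+^{-1}x_+$, we find

$$\beta_+=\frac{(1-\lambda)\beta^\sharp}{1+(1+\beta^\sharp)T},\qquad T_+=\frac1{(1+\beta_+)^2T}. \tag{5.8}$$

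Since $s^Td\ne0$, every $\lambda$ corresponds to some $\phi$. Also $\|s\|\|d\|/|s^Td|=\sqrt{1+1/T}$, so (2.5) holds with $K=2$ as long as $T\ge1/3$.

(a) For $\lambda=-1$, formulas (5.7) and (5.8) define a smooth map of $(\beta,T,N)$ near $(0,1,0)$. For each small $\bar\beta>0$, the point $(\bar\beta,1/(1+\bar\beta),0)$ is fixed. The Jacobian matrix there has last row $(0,0,\chi)$, where

$$\chi=\frac{\bar\beta^2}{(1+\bar\beta)(2+\bar\beta)}.$$

The eigenvalues of its leading $2\times2$ block tend to $1$ and $-1$ as $\bar\beta\to0$.

We use the following case of the strong stable manifold theorem [13, Chapter 5 and its appendices]. Suppose that the Jacobian matrix of a smooth local diffeomorphism at a fixed point has a simple real eigenvalue whose modulus is less than $1$ and less than the moduli of the other eigenvalues. Then some $C^1$ curve through the fixed point, tangent to the corresponding eigenvector, is mapped into itself and contracted to the fixed point.

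For small $\bar\beta$ this applies to $\chi$. The eigenvector has a nonzero $N$-component, because $\chi$ is not an eigenvalue of the leading block. So the curve contains points with $N>0$ arbitrarily close to the fixed point. Their orbits stay close to it, and $N_{k+1}/N_k\to\chi>0$.

(b) Choose an even $l$ so large that $t=4^{1/l}$ satisfies $1+2t<\bar\lambda$. For small $\bar\beta>0$, put $\beta_k=\bar\beta(-t)^k$ for $0\le k\le l$, and extend this sequence with period $l+1$. Take $T_0=1$ and a small $N_0>0$. Define $T_k$, $N_k$ and $\lambda_k$ by (5.7) and (5.8). Then

$$(-1)^k\log T_k=-2\sum_{i=1}^k(-1)^i\log(1+\beta_i).$$

The period is odd, so the terms with indices $i$ and $i+l+1$ cancel. Thus $T_k=1+O(\bar\beta)$ uniformly in $k$. For small $\bar\beta$ it follows that $\bar\beta^2/4\le N_{k+1}/N_k<1$ and

$$1-\lambda_k=2\beta_{k+1}/\beta_k+O(\bar\beta+N_0).$$

The ratio $\beta_{k+1}/\beta_k$ is either $-t$ or $1/4$. Hence each $\lambda_k$ is uniformly close to $1+2t$ or to $1/2$, and lies in $[0,\bar\lambda]$ when $\bar\beta$ and $N_0$ are small. ∎
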